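# Online Detection of LLM-Generated Texts by Betting without Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

The online detector of Chen and Wang decides whether a stream of texts comes from a large language model (LLM) by betting on score differences. Its guarantees need a *hint*, that is, a correct bound on each difference, announced in advance. The sharpest later results also need a known range. We give a test that replaces the hint by the largest difference seen so far. Against every bounded alternative, its expected detection time is at most $(\ell+8\ln\ell)/\omega$. Here $\omega$ is the best growth rate available in Chen and Wang's game under the tightest possible hint, and $\ell=\ln(1/\alpha)+\ln\ln(1/\omega)+O(1)$. The test has power one against every alternative with a finite mean. It has level $\alpha$ on an explicit class that contains all symmetric and all log-concave null laws, and no equally fast test is valid on a larger class. Under every other null law with a finite moment of order above two, its false positive rate has the best exponent among equally fast tests. If a correct hint is supplied, the test is valid for all null laws that obey it, and it can attain the optimal known-range detection time. Finally, we show that the iterated-logarithm cost of adaptation is strictly larger without a hint.

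## 1 Introduction

News sites, forums and social media accounts publish texts one after another, and a platform would like to notice quickly when such a source is an LLM. Offline detectors assign a score to each text (Mitchell et al., 2023; Bao et al., 2024). Chen and Wang (2024) turned any such score into a sequential test by betting on the difference $g_t$ between the scores of a human text and an incoming text. Given hints $d_t\ge|g_t|$, their main result (their Proposition 1) gives level $\alpha$, power one, and

$$\mathbb E[\tau]=O\Big(\frac{d_*^2}{\Delta^2}\ln\frac{d_*}{\alpha\Delta}+\frac{d_*^4}{\Delta^4}\Big),\qquad \Delta=|\mathbb E g_t|,\quad d_*=\max_t d_t. \tag{1}$$

Much more is known when the range of the data is given. Bounds without the fourth-power term appear in Shekhar and Ramdas (2023) and Chugg et al. (2023). The optimal constant as $\alpha\to0$ was obtained by Waudby-Smith et al. (2025) and Agrawal et al. (2026). The strongest result we know is due to Orabona (2026). For data in $[-d,d]$, he shows that the optimal expected time, uniformly over alternatives as $\alpha\to0$, is

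$$(1+o(1))\,\frac{\ln(1/\alpha)+\ln\max\{1,\ln(1/(d\theta_*))\}}{\omega}, \tag{2}$$

where $\theta_*$ is the size of the log-optimal bet and $\omega$ is its growth rate.

However, scores such as an average log-likelihood have no useful range that is known beforehand. In their second experimental scenario, Chen and Wang estimate the hint from ten samples. Their theorem does not cover this, and they report excess false positives for several scores. Some restriction on the null is unavoidable. A rare and distant atom turns any bounded alternative into a bounded law with mean zero, so no useful test is valid for all such laws (Bahadur and Savage, 1956).

Our goal is to determine exactly when the hint can be dropped without slowing down detection. We prove the following for one algorithm, in which the hint is optional and may be wrong.

- **Speed (Proposition 1).** With no hint, it matches to first order the best bettor who has the tightest hint in Chen and Wang's game. It also handles unbounded scores. With a correct hint and the full betting range, it attains (2) with an explicit remainder.
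- **Validity (Propositions 1 and 2).** It has level $\alpha$ if the hint is correct, or if $g_t$ is symmetric, or if $g_t$ is log-concave. For log-concave laws, the factor $1/2$ in the betting range is the largest possible.
- **Optimality at each null law (Proposition 3).** Wherever our level guarantee does not apply, every equally fast test fails to have level $\alpha$ for small $\alpha$. Under a moment condition, ours has the best error exponent there.
- **The cost of having no hint (Proposition 4).** The adaptation term in (2) must be replaced by $\ln\ln(1/\omega)$, and our constant in front of it is sharp as $\alpha\to0$.

The main tool is a maximal inequality for the best wealth in hindsight that holds over all scales at once (Lemma 1). Appendix A discusses further related work and the origins of the techniques.

## 2 Preliminaries

**Sequential Tests with Level $\alpha$ and Power One.** A test is a stopping time $\tau$, at which the source is declared to be an LLM. It has level $\alpha$ under a law $P$ if $P(\tau<\infty)\le\alpha$. It has power one against $Q$ if $Q(\tau<\infty)=1$.

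**Problem Setup.** In round $t$ we receive a text $y_t$ from the source and draw a human text $x_t$. For a score function $\phi$, let $g_t=\phi(x_t)-\phi(y_t)$. As in Chen and Wang (2024), the $g_t$ are i.i.d. with a finite mean $\mu$, and tests are functions of these differences. We do not assume that they are bounded. For a tolerance $\epsilon\ge0$, we test

$$H_0:|\mu|\le\epsilon\qquad\text{versus}\qquad H_1:|\mu|>\epsilon .$$

The case $\epsilon=0$ is the setting of their Proposition 1, and $\epsilon>0$ is that of their Proposition 2. For $s\in\{+1,-1\}$, put $z_t^s=sg_t-\epsilon$. Under $H_0$ both streams have nonpositive mean. Under $H_1$ exactly one has positive mean. We call that stream $z_t$ and write

$$\delta=\mathbb E z=|\mu|-\epsilon,\qquad \sigma^2=\operatorname{Var}(g),\qquad v=\mathbb E z^2=\sigma^2+\delta^2 .$$

**Testing by Betting.** A bet $\theta$ multiplies the wealth by $1+\theta z_t^s$. We use two standard facts.

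The first is Ville's inequality (Ville, 1939): a nonnegative supermartingale that starts at $1$ ever reaches $c$ with probability at most $1/c$. Hence, if $Y_t\ge0$ are i.i.d. and $\mathbb E Y^r\le1$ for some $r\in[0,1]$, then

$$\mathbb P\Big(\exists n:\ \sum_{t\le n}\ln Y_t\ge x\Big)\le e^{-rx}\qquad(x>0). \tag{3}$$

The second is the change-of-measure inequality (Wald, 1945; Kaufmann et al., 2016). If $\mathrm{KL}(Q\|P)$ and $\mathbb E_Q\tau$ are finite, then for each event $E$ determined at time $\tau$,

$$\mathbb E_Q[\tau]\,\mathrm{KL}(Q\|P)\ge \mathrm{kl}\big(Q(E),P(E)\big). \tag{4}$$

This follows from Wald's identity and data processing. The binary divergence satisfies $\mathrm{kl}(1,p)=\ln(1/p)$ and $\mathrm{kl}(q,p)\ge q\ln(1/p)-\ln2$.

## 3 Our Algorithm

Fix $\lambda\in(0,1]$, with default value $1/2$. If a hint $d>0$ is supplied, let $b=1/(d+\epsilon)$ and $\Theta=(0,b]$. Otherwise let $b=\infty$ and $\Theta=(0,\infty)$. We follow all constant bets in $\Theta$, and a bet loses everything as soon as an observation shows that it was too large:

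$$w(u)=(1+u)\,\mathbf 1\{|u|\le\lambda\},\qquad W_n^s(\theta)=\prod_{t\le n}w(\theta z_t^s).$$

For real $m\ge1$, define the threshold $h$ by

$$k(m)=6+\ln\frac1{\lambda\alpha}+\ln(1+\log_2m),\qquad h(m)=k(m)+5\ln k(m).$$

> **Algorithm 1: Online Detection with an Optional Hint**
>
> **Require:** a score function $\phi$, parameters $\alpha\in(0,1)$, $\epsilon\ge0$, $\lambda\in(0,1]$, and optionally a hint $d$.
>
> **For** $n=1,2,\dots$
> 1. Receive $y_n$, draw $x_n$, and record $g_n=\phi(x_n)-\phi(y_n)$.
> 2. If $\ln W_n^s(\theta)\ge h(\min\{n,b/\theta\})$ for some sign $s$ and some $\theta\in\Theta$, set $\tau=n$ and declare an LLM.

With no hint, $\epsilon=0$ and $\lambda=1/2$, the algorithm stops when

$$\max_{|\theta|\le 1/(2M_n)}\ \sum_{t\le n}\ln(1+\theta g_t)\ \ge\ h(n),\qquad M_n=\max_{t\le n}|g_t| .$$

This is a concave problem in one variable, and it is unchanged when the scores are rescaled. The decision space is that of Chen and Wang with $M_n$ in place of the hint, but the whole past is re-evaluated in each round.

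Two quantities describe the test. For a null law $P$, its *exponent* is

$$\rho(P)=\max\big\{r\in[0,1]:\ \mathbb E_P\,w(\theta z^s)^r\le1\ \text{ for both } s\text{ and all }\theta\in\Theta\big\}.$$

The set is a closed interval containing $0$, by Jensen's inequality and continuity. For a bounded alternative $Q$ with $B=\operatorname{ess\,sup}|z|$, its *growth rate* is

$$\omega(Q)=\max_{0\le\theta\le\min\{b,\,\lambda/B\}}\mathbb E_Q\ln(1+\theta z)\ \in(0,\ln2].$$

We write $\theta_*$ for the maximizer. The algorithm knows none of $B$, $\theta_*$ and $\omega$.

**Proposition 1.** *For every $\alpha\in(0,1)$, Algorithm 1 has the following properties.*

1. *It has level $\alpha$ under every null law $P$ with $\rho(P)=1$.*
2. *It has power one against every alternative.*
3. *For every bounded alternative $Q$, with $\omega=\omega(Q)$,*
$$\mathbb E_Q[\tau]\le\frac{\ell+8\ln\ell}{\omega},\qquad \ell=6+\ln\frac1{\lambda\alpha}+\ln\Big(1+\log_2\min\Big\{\frac1\omega,\frac b{\theta_*}\Big\}\Big). \tag{5}$$
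4. *Suppose that no hint is given and that the alternative has $\|z\|_p=(\mathbb E|z|^p)^{1/p}<\infty$ for some $p>2$. Then, with $\ell'=k(\|z\|_p/\delta)$,*
$$\mathbb E_Q[\tau]\le C_{p,\lambda}\Big[\frac{v}{\delta^2}\,\ell'+\Big(\frac{\|z\|_p}{\delta}\,\ell'\Big)^{p/(p-1)}\Big].$$

**Proposition 2.** *A null law $P$ has $\rho(P)=1$ in each of the following cases, and so does any mixture of such null laws.*

- *(a) A hint $d$ is given and $|g|\le d$ almost surely.*
- *(b) $g$ is symmetric about its mean.*
- *(c) For some $\nu\in[0,1)$ with $\lambda\le(1-\nu)/2$, the distribution function $F$ of $g$ is continuous, and $F^{-\nu}$ and $(1-F)^{-\nu}$ are convex, with the value $+\infty$ allowed. For $\nu=0$ this means that $F$ and $1-F$ are log-concave.*

*The constant in (c) is sharp. For $\epsilon=0$, no hint and each $\nu\in[0,1)$, some null law of this shape has $\rho(P)<1$ for every $\lambda>(1-\nu)/2$.*

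Suppose $x_t$ and $y_t$ are independent. Case (b) then covers a source with the same law as the human texts. Case (c) with $\lambda=1/2$ covers any two scores with log-concave densities, whatever their variances and skewness, because $g$, $F$ and $1-F$ are then log-concave (Prékopa, 1973). Positive $\nu$ allows Pareto tails of index $1/\nu$.

**Remark 1 (comparison with (1)).** A hint that is announced before $g_t$ is drawn and is correct almost surely must be at least $\operatorname{ess\,sup}|g|$, since $g_t$ is independent of the past. Under Chen and Wang's assumptions we may therefore take $d=d_1\le d_*$, and case (a) gives level $\alpha$ on their entire null.

Let $\epsilon=0$ and $\lambda=1/2$. The bet $\theta=\min\{\Delta/(2v),1/(2d_*)\}$ is feasible with this hint or with none. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $\omega\ge\theta\Delta/2$. Thus (5) gives

$$\mathbb E[\tau]=O\Big(\Big(\frac{\sigma^2}{\Delta^2}+\frac{d_*}{\Delta}\Big)\Big(\ln\frac e\alpha+\ln\ln\frac{ed_*}{\Delta}\Big)\Big),$$

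*whether or not the algorithm is told any bound on the scores.*

**Remark 2 (comparison with the best known-range results).** Let $\epsilon=0$. With a correct hint and $\lambda=1$, the rate $\omega$ is the one in (2), and $b/\theta_*=1/(d\theta_*)$. So (5) contains the upper bound in (2).

With no hint and $\lambda=1/2$, consider any competing strategy that receives correct hints, bets in $[-1/(2d_t),1/(2d_t)]$, and stops when its wealth reaches $1/\alpha$. Its log-wealth has bounded increments with conditional mean at most $\omega$. By optional stopping, it needs at least $\ln(1/\alpha)/\omega$ rounds in expectation. Algorithm 1 attains this to first order without the hints.

**(Composite Hypotheses.)** For $\epsilon>0$, the argument of Remark 1 gives the same bound with $\Delta-\epsilon$ in place of $\Delta$ and $d_*+\epsilon$ in place of $d_*$. This improves Proposition 2 of Chen and Wang in the same way.

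We next show that the condition $\rho(P)=1$ cannot be weakened by any test of the same speed.

**Proposition 3.** *Fix $\lambda$, $b$, $\epsilon$ and a null law $P$.*

1. *Let $(\tau'_\alpha)$ be any family of tests such that, for every bounded alternative $Q$,*
$$\limsup_{\alpha\to0}\frac{\mathbb E_Q[\tau'_\alpha]}{\ln(1/\alpha)}\le\frac1{\omega(Q)}. \tag{6}$$
*If $\rho(P)<1$, then $P(\tau'_\alpha<\infty)\ge\alpha^{\rho(P)+o(1)}$ as $\alpha\to0$.*
2. *If $\mathbb E_P|g|^p<\infty$ for some $p>2$, then Algorithm 1 satisfies $P(\tau<\infty)=O(\alpha^{\rho(P)}\ln^4(1/\alpha))$ as $\alpha\to0$. Moreover, if $\kappa\ge1$ and $\mathbb E|z^s|^p\le\kappa\,(\mathbb E|z^s|^2)^{p/2}$ for both signs, then*
$$\rho(P)\ge\tfrac14(16\kappa)^{-2/(p-2)}. \tag{7}$$

**Remark 3.** Algorithm 1 satisfies (6). Hence $\{P:\rho(P)=1\}$ is the largest null class on which a family of level-$\alpha$ tests can have this speed. Outside that class, Algorithm 1 has the optimal exponent simultaneously at all null laws with a moment of order above two. By Proposition 2, speed (6) is attainable without a hint on all centered log-concave laws if and only if $\lambda\le1/2$.

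One can also trade speed for a larger null class. Fix $r\in(0,1]$, and run Algorithm 1 with $\alpha r^3$ in place of $\alpha$ and with threshold $h/r$. This test has level $\alpha$ whenever $\rho(P)\ge r$, and it satisfies (5) with $(\alpha r^3,r\omega)$ in place of $(\alpha,\omega)$; see Appendix C. By (7), a bound on one standardized moment is therefore enough for exact validity.

Our last result concerns the iterated logarithm. With a known range, the adaptation term in (2) is bounded whenever the optimal bet is a fixed fraction of the largest safe bet. Without a hint this is no longer true.

**Proposition 4.** *Let $\epsilon=0$ and $b=\infty$. Let $\tau'$ be any test that has level $\alpha$ under every finitely supported law symmetric about zero. For every integer $K\ge1$ with $\Lambda=\ln(K/\alpha)\ge2$, there is a finitely supported alternative $Q$ with $\theta_*B=\lambda$ such that*

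$$\ln\frac1{\omega(Q)}\le4K\ln\Lambda+\ln\frac2{\lambda^2}\qquad\text{and}\qquad \mathbb E_Q[\tau']\ge\frac{(1-\alpha)\Lambda-6/\lambda^2}{\omega(Q)} .$$

**Remark 4.** This $Q$ has $\ell\le\Lambda+\ln\ln\Lambda+O_\lambda(1)$. Hence $\mathbb E_Q[\tau']\ge(1-\alpha-o(1))\,\ell/\omega$ as $\Lambda\to\infty$, however $\alpha$ and $K$ vary. Both leading terms of (5) are therefore necessary, with their constants, up to the factor $1-\alpha$.

## 4 Conclusion

Advance knowledge of the range of the scores can be removed from online LLM detection at no first-order cost in time. This is possible on exactly the null laws with $\rho(P)=1$, which include all symmetric and all log-concave ones.

The results are theoretical, and we ran no experiments. We did not optimize the threshold. At conventional levels it is several times $\ln(1/\alpha)$, so we do not claim a practical speedup there. The algorithm also stores past scores, which Online Newton Step does not. Smaller constants, constant memory, and tests that use the two score streams separately remain to be studied.

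## A More Related Works

**Online detection and betting.** Chen and Wang (2025) enlarge the decision space when the range is known. Tian et al. (2026) avoid choosing $\epsilon$ by testing a different null with conformal calibration data. Cutkosky (2019) and Mhammedi and Koolen (2020) remove hints from regret bounds, which does not by itself control false positives.

**Empirical likelihood.** Comparing the best wealth in hindsight with a penalty is a known approach for a given range (Orabona and Jun, 2024). The statistic is then the dual form of the divergence of Honda and Takemura (2010). With the range taken from the sample, it is a constrained dual of the empirical likelihood ratio (Owen, 2001). Gupta et al. (2026) use empirical likelihood for scale-free bandits. Ram and Ramdas (2026) prove an asymptotic law of the iterated logarithm for the statistic with a growing envelope. Proposition 3 is in the spirit of Hoeffding (1965) and of Kitamura et al. (2012), who also show that empirical likelihood has no error exponent that is uniform over the null. To our knowledge, the largest valid null class and the exact sequential exponent have not been identified before.

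**Unbounded data and shape constraints.** Anytime-valid tests that need no range are known for symmetric nulls (Ramdas et al., 2020) and Gaussian nulls (Wang and Ramdas, 2023). Ramdas and Martinez-Taboada (2026) give efficient confidence sets for unbounded means. The shape classes in Proposition 2(c) come from Dümbgen et al. (2017), who derive fixed-sample confidence bounds for moments, and from Laha et al. (2021).

**Techniques.** Geometric blocks of time go back to Darling and Robbins (1967). The truncation level in Lemma 1 is of the kind used in self-normalized limit theory (Shao, 1997). The disjoint time windows in Appendix F follow the lower bounds of Farrell (1964) and Chen et al. (2017).

## B A Scale-Free Maximal Inequality

Without a hint there are infinitely many betting scales and no reference scale, so a direct union bound fails. We show that a winning bet can always be found near one deterministic scale, or near the scale of one of a few large observations. In the second case we leave that observation out.

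**Lemma 1.** *Let $z_1,z_2,\dots$ be i.i.d. real random variables and $W_n(\theta)=\prod_{t\le n}w(\theta z_t)$. For an integer $N\ge1$ and a real $x\ge10$, put*

$$a=\inf\{c>0:\ N\,\mathbb E\min(z^2/c^2,1)\le2x\}.$$

*Suppose that $r\in[0,1]$ satisfies $\mathbb E\,w(\theta z)^r\le1$ for all $\theta\in\Theta$ with $\theta a\le\sqrt{8x}$. Then*

$$\mathbb P\big(\exists n\in[N,2N],\ \exists\theta\in\Theta:\ \ln W_n(\theta)\ge x\big)\le32\,x^2\ln(16x/\lambda)\,e^{-rx}.$$

*Proof.* Write $M_n=\max_{t\le n}|z_t|$, $V_n=\sum_{t\le n}z_t^2$ and $A_n=\max(a,M_n)$.

**Step 1: the scale of the sample.** Let $U_t=\min(z_t^2/a^2,1)$ if $a>0$, and $U_t=\mathbf 1\{z_t\ne0\}$ if $a=0$. In the first case $N\mathbb EU=2x$ by continuity. In the second, $N\mathbb EU\le2x$ by monotone convergence. In both cases

$$N\,\mathbb P(|z|>a)\le2x. \tag{8}$$

Since $U\in[0,1]$, we have $\mathbb Ee^{cU}\le\exp((e^c-1)\mathbb EU)$ for all real $c$. Markov's inequality with $c=1$ and with $c=-\ln2$ gives

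$$\mathbb P\Big(\sum_{t\le2N}U_t>8x\Big)\le e^{4(e-1)x-8x}\le e^{-x},\qquad \mathbb P\Big(\sum_{t\le N}U_t<1\Big)\le2e^{-x}\ \text{ if }a>0.$$

Discard these events, the second only when $a>0$. This costs at most $3e^{-x}$.

For $t\le n$ we have $a^2U_t\le z_t^2\le A_n^2U_t$, and also $V_n\ge M_n^2$. On the remaining event, therefore,

$$A_n^2\le V_n\le8xA_n^2\qquad\text{for all }n\in[N,2N]. \tag{9}$$

**Step 2: locating a winning bet.** Suppose that the event in the lemma occurs at time $n$. Then $M_n>0$. On $[0,\min(b,\lambda/M_n)]$, the function $\ln W_n$ equals the concave function $f(\theta)=\sum_{t\le n}\ln(1+\theta z_t)$, and $f(0)=0$. Bets above $\lambda/M_n$ have zero wealth. So the maximizer $\hat\theta$ of $f$ on this interval has $f(\hat\theta)\ge x$.

We claim that some $\theta_1\in(0,\hat\theta]$ satisfies

$$f(\theta_1)\ge x,\qquad \theta_1\sqrt{V_n}\le\sqrt{8x},\qquad\text{and either }\ \theta_1\sqrt{V_n}\ge\lambda/2\ \text{ or }\ \theta_1=b. \tag{10}$$

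- If $\hat\theta\sqrt{V_n}>\sqrt{8x}$, take $\theta_1=\sqrt{8x/V_n}$. On $[0,\theta_1]$ we have $-f''=\sum z_t^2/(1+\theta z_t)^2\ge V_n/4$, and $f'(\theta_1)\ge0$. Taylor's formula at $\theta_1$ gives $0=f(0)\le f(\theta_1)-\theta_1^2V_n/8$. Hence $f(\theta_1)\ge x$.
- Otherwise take $\theta_1=\hat\theta$. If $\hat\theta\sqrt{V_n}<\lambda/2$ and $\hat\theta\ne b$, then $\hat\theta M_n<\lambda/2$. So $f'(\hat\theta)=0$, and $-f''\le4V_n$ on $[0,\hat\theta]$. This gives $f(\hat\theta)\le2\hat\theta^2V_n<1/2$, a contradiction.

**Step 3: rounding.** By (9) and (10), $\theta_1A_n\le\sqrt{8x}$. Also, either $\theta_1=b$ or $\theta_1A_n\ge\gamma_0:=\lambda/(2\sqrt{8x})$. Let

$$\Gamma=\{\gamma_0e^{j/x}:j=0,1,\dots\}\cap(0,\sqrt{8x}\,],\qquad |\Gamma|\le1+x\ln(16x/\lambda).$$

If $\theta_1\ne b$, round $\theta_1A_n$ down to $\gamma\in\Gamma$. By concavity, $f(\gamma/A_n)\ge e^{-1/x}x\ge x-1$.

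**Step 4: leaving one observation out.** Either $A_n=a$, or $A_n=|z_i|>a$ for some $i\le n$. Each factor of the wealth is at most $2$. So one of the following events occurs, with a bet $\theta\in\Theta$ that satisfies $\theta a\le\sqrt{8x}$.

- One of the at most $1+|\Gamma|$ deterministic bets $b$ and $\gamma/a$, $\gamma\in\Gamma$, reaches log-wealth $x-1$.
- For some $i\le2N$ and $\gamma\in\Gamma$, we have $|z_i|>a$, and the bet $\theta=\gamma/|z_i|$ has $\sum_{t\le n,\,t\ne i}\ln w(\theta z_t)\ge x-2$ for some $n$.

In the second event, condition on $z_i$. The bet is then fixed and the other observations are still i.i.d., so (3) applies. Using (8), the total probability is at most

$$3e^{-x}+\big(1+|\Gamma|+4x|\Gamma|\big)e^{-r(x-2)}.$$

For $x\ge10$ we have $|\Gamma|\le1.02\,x\ln(16x/\lambda)$, $1+4x\le4.1x$ and $x^2\ln(16x/\lambda)\ge500$. The stated bound follows. ∎

Now put $k_j=k(2^j)$ and $x_j=h(2^j)$ for $j\ge0$. Since $k\ge6$, we have $10\le h\le2.5k$. Let $a_j^s$ be the number $a$ of Lemma 1 for the stream $z^s$, with $N=2^j$ and $x=x_j$. Call a bet $\theta\in\Theta$ *relevant for $(j,s)$* if $\theta a_j^s\le\sqrt{8x_j}$, or if $b<\infty$ and $\theta\le b2^{-j}$.

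**Lemma 2.** *Suppose that $r_j\in[0,1]$ satisfies $\mathbb E\,w(\theta z^s)^{r_j}\le1$ for both signs $s$ and all bets relevant for $(j,s)$. Then*

$$\mathbb P(\tau<\infty)\le66\sum_{j\ge0}x_j^2\ln(16x_j/\lambda)\,e^{-r_jx_j}\le825\sum_{j\ge0}k_j^3e^{-r_jx_j}. \tag{11}$$

*Moreover, $825\sum_jk_j^3e^{-x_j}\le\alpha$.*

*Proof.* Suppose the algorithm stops at time $n$ with sign $s$ and bet $\theta$. Choose $j$ with $\min\{n,b/\theta\}\in[2^j,2^{j+1})$. Then $\ln W_n^s(\theta)\ge x_j$, and there are two possibilities.

If $n\in[2^j,2^{j+1})$, Lemma 1 applies.

Otherwise $\theta\in(b2^{-j-1},b2^{-j}]$. Round $\theta$ down to the geometric grid with ratio $e^{1/x_j}$ that starts at $b2^{-j-1}$. At most $1+x_j\ln2\le x_j$ grid points are needed, and the rounded bet has log-wealth at least $x_j-1$ by concavity. By (3), this has probability at most $e\,x_je^{-r_jx_j}\le x_j^2e^{-r_jx_j}$.

Summing over $j$ and $s$ gives the first inequality. The second follows from $x_j\le2.5k_j$ and $\ln(16x_j/\lambda)\le\ln(40k_j)+\ln(1/\lambda)\le2k_j$. Finally,

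$$825\sum_jk_j^3e^{-x_j}\le825e^{-6}\alpha\sum_{j\ge0}\frac1{(1+j)(6+\ln(1+j))^2}\le825e^{-6}\Big(\frac1{36}+\frac16\Big)\alpha\le\alpha.\qquad∎$$

## C Proof of Proposition 1

**1. Level-$\alpha$ Sequential Test.** If $\rho(P)=1$, apply Lemma 2 with every $r_j=1$.

**2. Asymptotic Power One.** Let $\eta=\min\{\lambda,\ \delta/(4\mathbb E|z|)\}\le1/4$, and put $\theta_j=\eta2^{-j}$ and $n_j=\lceil2^j\sqrt j\rceil$. For large $j$ we have $\theta_j\in\Theta$.

Since $\mathbb E|z|<\infty$, the series $\sum_j2^jQ(|z|>2^j)$ converges. The series $\sum_jj^{-1/2}$ diverges, so $n_jQ(|z|>2^j)\to0$ along a subsequence. Along it, with probability tending to one, all of $|z_1|,\dots,|z_{n_j}|$ are at most $2^j$. On that event,

$$\ln W_{n_j}(\theta_j)\ge\sum_{t\le n_j}(\theta_jz_t-\theta_j^2z_t^2)\ge\theta_j\sum_{t\le n_j}(z_t-\eta|z_t|).$$

The summands on the right have mean at least $3\delta/4$. By the law of large numbers, the right side is at least $\eta\delta\sqrt j/2$ with probability tending to one. This eventually exceeds $h(n_j)=O(\ln j)$. Hence $Q(\tau<\infty)=1$.

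**3. Expected Stopping Time for Bounded Scores.** Since $\theta_*B\le\lambda$, the variables $X_t=\ln w(\theta_*z_t)$ are i.i.d., are at most $\ln2$, and have mean $\omega$. The function $H(m)=h(\min\{m,b/\theta_*\})$ is concave and nondecreasing on $[1,\infty)$.

Fix $n\ge1$ and let $T=\min(\tau,n)$. The algorithm has not stopped at time $T-1$, so $\sum_{t\le T}X_t\le H(T)+\ln2$. By Wald's identity and Jensen's inequality, $y=\omega\,\mathbb ET$ satisfies

$$y\le H(y/\omega)+\ln2 .$$

We may assume $y\ge1$. Put $R=\min\{1/\omega,b/\theta_*\}\ge1$, so that $\ell=k(R)$, and put $u=\ln(1+\log_2y)$. Then $H(y/\omega)\le h(yR)$ and $k(yR)\le\ell+u$. Hence

$$y\le\ell+u+5\ln(\ell+u)+\ln2\le2.5(\ell+u)+1. \tag{12}$$

If $y>4\ell\ge24$, then $u\le y/10$, and (12) gives $y\le\frac78y+1$, which is impossible. So $y\le4\ell$, and $u\le\ln(3+\log_2\ell)\le\ln\ell$.

Now $5\ln(\ell+u)\le5\ln\ell+5u/\ell\le6\ln\ell$. The first inequality in (12) gives $y\le\ell+8\ln\ell$. Letting $n\to\infty$ proves (5).

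**4. Expected Stopping Time for Unbounded Scores.** For $u=\theta z$, let $X=\ln(1+u)$ if $|u|\le\lambda/2$, and $X=0$ otherwise. In both cases $e^{-X}\le1-u+2u^2/\lambda$. So $\mathbb Ee^{-X}\le e^{-\theta\delta/2}$ whenever $\theta\le\lambda\delta/(4v)$.

We have $\ln W_n(\theta)=\sum_{t\le n}X_t$ unless some $|\theta z_t|$ exceeds $\lambda/2$. For such $\theta$, Markov's inequality gives

$$Q(\tau>n)\le e^{h(n)-n\theta\delta/2}+n\,(2\theta\|z\|_p/\lambda)^p. \tag{13}$$

Let $\beta=\|z\|_p/\delta\ge1$. Fix $A=A(\lambda)\ge1$ with $A\ge40(1+\ln A)/\lambda$, and set

$$N=A\big[\ell'v/\delta^2+(\ell'\beta)^{p/(p-1)}\big]\le2A(\ell'\beta)^2 .$$

Then $k(N)\le\ell'+\ln(2+\log_2A+2\log_2\ell')\le2\ell'+\ln A$, so $h(N)\le5\ell'(1+\ln A)$.

For $n\ge N$, put $\xi=\ln(n/N)$. The derivative of $h(m)$ in $\ln m$ is at most $3$, so $h(n)\le h(N)+3\xi$. Choose

$$\theta=\frac{2(h(N)+5\xi)}{n\delta}\le\frac{2h(N)}{N\delta}\le\frac{\lambda\delta}{4v}.$$

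The first inequality holds because $h(N)\ge5$, and the second by the choice of $A$. Since $(\ell'\beta)^p\le N^{p-1}$, the bound (13) becomes

$$Q(\tau>n)\le(N/n)^2+C_{p,\lambda}\big(1+\ln(n/N)\big)^p(N/n)^{p-1}.$$

As $p>2$, the sum over $n\ge N$ is $O_{p,\lambda}(N)$. The terms with $n<N$ contribute at most $N+1$ to $\mathbb E\tau=\sum_{n\ge0}Q(\tau>n)$. ∎

**The variant in Remark 3.** The proof of the first inequality in (11) works for any nondecreasing threshold that is at least $10$. Replacing $x_j$ by $x_j/r$ multiplies each prefactor by at most $r^{-3}$. With $r_j=r$, the exponential factor is $e^{-x_j}$. The error is therefore at most $r^{-3}\cdot\alpha r^3=\alpha$. For the time bound, repeat Part 3 with $rX_t$ in place of $X_t$.

## D Proof of Proposition 2

Fix a sign and write $z=z^s$, so that $\mathbb Ez\le0$. We must show that $\mathbb E\,w(\theta z)\le1$ for $\theta\in\Theta$. This condition is linear in $P$, which gives the claim about mixtures.

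**(a)** Here $\theta z\ge-b(d+\epsilon)=-1$. So $w(\theta z)\le1+\theta z$, which has mean at most one.

**(b)** The variables $u=\theta z$ and $u'=2\theta\,\mathbb Ez-u$ have the same law, and $u+u'\le0$. If both lie in $[-\lambda,\lambda]$, then $w(u)+w(u')=2+u+u'\le2$. Otherwise one term vanishes and the other is at most $2$. Taking expectations gives the claim.

**(c)** Let $y=-\theta z/\lambda$, so that $\mathbb Ey\ge0$. The inequality to be proved is

$$-\lambda\,\mathbb E[y;\,|y|\le1]\le\mathbb P(|y|>1). \tag{14}$$

For a given $y$, it is enough to prove (14) with $(1-\nu)/2$ in place of $\lambda$. Put

$$S(t)=\mathbb P(y>t),\qquad I=\int_{-1}^1S(t)\,dt,\qquad c=\frac{1+\nu}{1-\nu}.$$

Integration by parts gives $\mathbb E[y;|y|\le1]=I-S(1)-S(-1)$. So (14) becomes

$$I+cS(1)-S(-1)+(1+c)(1-S(-1))\ge0 ,$$

and it suffices to show that

$$I+cS(1)\ge S(-1). \tag{15}$$

The condition on the mean gives

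$$I+\int_1^\infty S(t)\,dt=\mathbb E(y+1)_+\ge1\ge S(-1). \tag{16}$$

This settles the case $S(1)=0$, so assume $S(1)>0$.

The function $S$ is $F$ or $1-F$ composed with an affine map. Hence $\psi=(S^{-\nu}-1)/\nu$, or $\psi=-\ln S$ when $\nu=0$, is convex and nondecreasing. It is finite on a neighborhood of $[-1,1]$. Let $\psi'$ be its right derivative, and put $T=1+\nu\psi=S^{-\nu}$ and $q=\psi'(1)/T(1)$. On $[-1,1]$, $S$ is absolutely continuous and $-S'=S\psi'/T$ almost everywhere.

*Case $q\ge1/(1+\nu)$.* Convexity gives $S(1+t)\le S(1)(1+\nu qt)^{-1/\nu}$ for $t\ge0$, where the last factor is $e^{-qt}$ if $\nu=0$. Therefore

$$\int_1^\infty S(t)\,dt\le\frac{S(1)}{q(1-\nu)}\le cS(1),$$

and (16) implies (15).

*Case $q<1/(1+\nu)$.* For $t\in[-1,1]$, convexity gives

$$T(t)\ge T(1)-\nu(1-t)\psi'(1)\ge(1+\nu t)\psi'(1)\ge(1+\nu t)\psi'(t).$$

So $-(1+\nu t)S'(t)\le S(t)$ almost everywhere. Integrating over $[-1,1]$ yields

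$$(1-\nu)S(-1)-(1+\nu)S(1)+\nu I\le I,$$

which is (15).

**Sharpness.** Let $g=-y$, where $y$ has survival function

$$S(t)=\Big(\frac{1+\nu t}{1-\nu}\Big)^{-1/\nu}\qquad(t\ge-1).$$

For $\nu=0$ this is the centered exponential law, with $S(t)=e^{-(t+1)}$. Then $\mathbb Ey=0$ and $\psi$ is convex. The function $1-S$ is concave on $[-1,\infty)$, so it is log-concave, and its power $-\nu$ is convex. Thus $g$ has the shape required in (c).

Here $S(-1)=1$ and $\int_1^\infty S=cS(1)>0$. So (14) holds with equality at $\lambda=(1-\nu)/2$, and both sides are positive. It therefore fails for every larger $\lambda$, which means that $\mathbb E\,w(\lambda g)>1$. ∎

## E Proof of Proposition 3

**1. Lower Bound for Every Test.** Fix $r\in(\rho(P),1]$. There are $s$ and $\theta\in\Theta$ with $m=\mathbb E_P\,w(\theta z^s)^r>1$. Define $Q$ by $dQ/dP=w(\theta z^s)^r/m$. Under $Q$ we have $|\theta z^s|\le\lambda$, so $Q$ is bounded. Also

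$$0\le\mathrm{KL}(Q\|P)=r\,\mathbb E_Q\ln(1+\theta z^s)-\ln m .$$

Thus $\theta\,\mathbb E_Qz^s\ge\mathbb E_Q\ln(1+\theta z^s)>0$, so $Q$ is an alternative. The bet $\theta$ is feasible in the definition of $\omega(Q)$, and hence $\mathrm{KL}(Q\|P)\le r\,\omega(Q)$.

Apply (4) with $E=\{\tau'_\alpha<\infty\}$, and then use (6):

$$\ln\frac1{P(\tau'_\alpha<\infty)}\le r\,\omega(Q)\,\mathbb E_Q[\tau'_\alpha]\le(r+o(1))\ln\frac1\alpha .$$

Let $r$ decrease to $\rho(P)$.

**2. Upper Bound for Algorithm 1.** Fix a sign and write $z=z^s$. If $z=0$ almost surely, then $w(\theta z)=1$ and this sign imposes no constraint. So assume $v=\mathbb Ez^2>0$. For $r\in(0,1]$ and $|u|\le1$, Taylor's formula gives

$$(1+u)^r\le1+ru-r(1-r)u^2/8. \tag{17}$$

For $|u|>\lambda$ we have $w(u)^r=0\le1+ru+|u|^p$. Since $\mathbb Ez\le0$, it follows that

$$\mathbb E\,w(\theta z)^r\le1-\tfrac18r(1-r)\theta^2\,\mathbb E[z^2;\,\theta|z|\le\lambda]+\theta^p\,\mathbb E|z|^p .$$

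Choose $\theta_0>0$ so that the truncated second moment is at least $v/2$ for $\theta\le\theta_0$. Then, for $x\ge10$,

$$\mathbb E\,w(\theta z)^{1-1/x}\le1\qquad\text{if }\theta\le\theta_0\text{ and }\theta^{p-2}\le\frac{v}{32x\,\mathbb E|z|^p}. \tag{18}$$

Put $L=k_0=6+\ln(1/(\lambda\alpha))$, and split the sum in (11) at $j=L$.

For $j\le L$, take $r_j=\rho(P)$. Since $k_j\le2L$ and $x_j\ge\ln(1/\alpha)$, these terms contribute $O(L^4\alpha^{\rho(P)})$.

For $j>L$ we have $x_j\le5j$. Choose $c_0>0$ with $\mathbb E\min(z^2,c_0^2)\ge v/2$. Then $\mathbb E\min(z^2/c^2,1)\ge v/(2c^2)$ for $c\ge c_0$. Consequently $(a_j^s)^2\ge2^jv/(4x_j)$ whenever the right side exceeds $c_0^2$, which holds for all $j>L$ when $\alpha$ is small.

Every bet relevant for $(j,s)$ is then at most $Cj2^{-j/2}$, where $C$ depends only on $P$ and $b$. For small $\alpha$, (18) therefore allows $r_j=1-1/x_j$ for all $j>L$. By the last statement of Lemma 2, these terms contribute at most $e\alpha$. This proves the error bound.

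**3. Proof of (7).** Let $r=\frac14(16\kappa)^{-2/(p-2)}\le\frac14$. For all real $u$, with $y=\sqrt r\,|u|$, we have

$$w(u)^r\le1+ru-y^2/16+y^p .$$

For $|u|\le\lambda$ this follows from (17). For $|u|>\lambda$ it follows from $r|u|+y^2/16\le y/2+y^2/16\le1+y^p$.

Put $t=\theta\sqrt v$. If $t\le2$, then $(\sqrt r\,t)^{p-2}\le1/(16\kappa)$, and so

$$\mathbb E\,w(\theta z)^r\le1-rt^2/16+\kappa(\sqrt r\,t)^p\le1 .$$

If $t>2$, let $\pi=\mathbb P(|\theta z|>t/2)\le\mathbb P(|\theta z|>\lambda)$. Hölder's inequality gives

$$\tfrac34t^2\le\mathbb E[\theta^2z^2;\,|\theta z|>t/2]\le\kappa^{2/p}t^2\pi^{1-2/p}.$$

Hence $\pi\ge\frac34(4\kappa/3)^{-2/(p-2)}\ge r$, and $\mathbb E\,w(\theta z)^r\le2^r(1-r)\le1$. ∎

## F Proof of Proposition 4

We build one symmetric null law with $K$ scales, each much larger and much rarer than the one before. The $i$-th alternative is biased at the $i$-th scale and has no larger values.

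**The laws.** Let $q=\Lambda^{-4}\le1/16$. Let $P$ put mass $q^j/2$ on each of $\pm q^{-2j}$ for $j=1,\dots,K$, and the remaining mass on $0$. For $i=1,\dots,K$, put

$$\theta_i=\lambda q^{2i},\qquad m_i=\mathbb E_P\,w(\theta_ig)=P(|g|\le q^{-2i}),\qquad \frac{dQ_i}{dP}=\frac{w(\theta_ig)}{m_i}.$$

Then $1-m_i\le2q^{i+1}$. The law $Q_i$ has positive mean, and $B=q^{-2i}$.

By the symmetry of $P$, the derivative of $\theta\mapsto\mathbb E_{Q_i}\ln(1+\theta g)$ at $\theta_i$ is zero if $\lambda<1$ and positive if $\lambda=1$. Hence $\theta_*=\theta_i=\lambda/B$.

Write $\omega_i=\omega(Q_i)$. Pair the atoms $\pm q^{-2j}$ and use $(1+u)\ln(1+u)+(1-u)\ln(1-u)\ge u^2$. This gives

$$\omega_i\ge\lambda^2q^i/2,$$

so every $Q_i$ satisfies the stated bound on $\ln(1/\omega)$. Moreover,

$$\mathrm{KL}(Q_i\|P)=\omega_i-\ln m_i\le\omega_i+4q^{i+1}\le(1+8q/\lambda^2)\,\omega_i ,$$

$$\mathrm{TV}(Q_i,P)\le\tfrac12\theta_i\,\mathbb E_P[|g|;\,|g|\le q^{-2i}]+(1-m_i)\le2q^i .$$

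**The time windows.** If $\omega_i\,\mathbb E_{Q_i}\tau'>\Lambda$ for some $i$, we are done. Assume otherwise. Let $n_i=\lfloor q^{-i-1/2}\rfloor$ for $i\ge0$, and let $E_i=\{n_{i-1}<\tau'\le n_i\}$. Markov's inequality and the total variation bound give

$$Q_i(\tau'>n_i)\le\frac{2\Lambda\sqrt q}{\lambda^2},\qquad Q_i(\tau'\le n_{i-1})\le\alpha+2q^in_{i-1}\le\alpha+2\sqrt q .$$

Therefore $Q_i(E_i)\ge1-\alpha-4/(\lambda^2\Lambda)$ for every $i$.

The events $E_1,\dots,E_K$ are disjoint, and $P(\tau'<\infty)\le\alpha$. So some $i$ has $P(E_i)\le\alpha/K=e^{-\Lambda}$. For this $i$, (4) yields

$$(1-\alpha)\Lambda-\frac4{\lambda^2}-\ln2\ \le\ \mathbb E_{Q_i}[\tau']\,\mathrm{KL}(Q_i\|P)\ \le\ \omega_i\,\mathbb E_{Q_i}[\tau']+\frac{8q\Lambda}{\lambda^2}.$$

Since $8q\Lambda=8/\Lambda^3\le1$, we conclude that $\omega_i\,\mathbb E_{Q_i}[\tau']\ge(1-\alpha)\Lambda-6/\lambda^2$. ∎
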